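\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\begin{frontmatter}

\title{Successive Convexification from a Colliding Initial Guess:
A Sharp Algorithmic Threshold for Planar Keep-Out Zones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Successive convexification by project-and-linearize must be started from a collision-free trajectory. This paper gives a randomized procedure that produces one from a colliding guess, using only a collision checker. We assume that the keep-out zones are planar, that the guess satisfies the dynamics and has a margin in the remaining constraints, and that it can be corrected in the same linear way along both axes of the plane. Suppose that, under an energy budget, $M$ convex zones block fractions of the corresponding reachable discs that sum to at most $1-\epsilon$. Then the procedure succeeds after $O(M^2\epsilon^{-3}\log(2M/\epsilon))$ expected steps, and after $O(M\epsilon^{-3}\log(2M/\epsilon))$ steps for circular zones counted with their full areas. These bounds do not depend on the dimension. The threshold is sharp: when the sum may reach $1+\epsilon$, deciding feasibility is NP-hard. For one budget, existence of a solution is the complex plank theorem of Ball, as extended by Glazyrin, Karasev and Polyanskii. We make that theorem algorithmic, prove a local version with many overlapping budgets, and allow an adaptive adversary to insert and delete zones. For a multirotor among sufficiently sparse convex obstacles, the local version gives continuous-time safety under hard thrust and speed limits, with an expected number of steps linear in the horizon.
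\end{abstract}

\begin{keyword}
Optimal control, State constraints, Successive convexification, Collision avoidance, Randomized algorithms, Plank theorems
\end{keyword}

\end{frontmatter}

\section{Introduction}

An onboard trajectory planner has to deliver a safe trajectory within a known amount of computation. Convex optimization can promise this, but keep-out zones make the feasible set non-convex. \cite{mao2017} handle convex zones by projecting the current trajectory onto each zone and replacing the zone by a supporting half-space. In the resulting successive convexification (\texttt{SCvx}) algorithm every iterate is feasible, the cost never increases, and no trust region is needed. The first iterate, however, must already be feasible, and the authors leave the removal of this requirement as future work.

The difficulty has persisted. The biconvex method of \cite{werner2026} also starts from a collision-free path. Methods that relax the constraints with penalized slack variables can start anywhere, but they may converge with nonzero slack, see \cite{malyuta2021}. \cite{mao2021} initialize by linearizing the violated constraints. This needs the linearized constraints to be consistent, which already fails for a point midway between the centers of two small overlapping discs. One would like a condition on the problem data under which a feasible trajectory is found in polynomial time.

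Conditions for mere existence are known in convex geometry as plank theorems. By the theorem of \cite{bang1951}, slabs whose half-widths sum to less than one cannot cover the unit ball. A circular keep-out zone defines a cylinder of codimension two in the space of controls, and for such sets more can be true. \cite{ball2001} shows that centered complex cylinders with $\sum r_j^2<1$ cannot cover the unit ball of $\CC^n$, see also \cite{ortega2021}. \citet[Corollary~1.6]{gkp2022} extend this to cylinders over arbitrary measurable planar sets of total area less than $\pi$. Their proof takes a global maximizer of a non-concave function and gives no running time. Random sampling is not a substitute, since the uncovered part of the ball can have exponentially small volume.

In this paper we show that a simple random process reaches the uncovered part. While the trajectory collides, we \textit{kick} one colliding position in a uniformly random direction. When a control budget is exceeded, we scale the correction back and \textit{rotate} it by a random angle with a specific distribution. The process never computes an area or a potential. Its analysis uses the logarithmic potential of \cite{gkp2022}, and our two main lemmas are averaged forms of the two maximum-principle arguments in their proof. Averaging a harmonic potential to rule out collisions is also the idea of \cite{marchal2002} in celestial mechanics. Repairing one violated constraint at a time by fresh randomness follows \cite{moser2010}, whose theorem concerns events with sparse dependence. Here every zone may depend on every control.

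The results require that corrections act in the same way on both axes of the plane (Hypothesis~\ref{hyp:planar}) and that the guess has a margin (Hypothesis~\ref{hyp:budget}). Under these assumptions the contributions are:
\begin{itemize}
\item An algorithm that removes all collisions with convex zones in expected polynomial time when the blocked fractions sum to at most $1-\epsilon$, and NP-hardness at $1+\epsilon$. We know of no earlier polynomial-time version of the complex plank theorem.
\item A local form of the area condition, imposed on one budget at a time, for which even existence appears to be new. The step bound extends to zones that appear and disappear adversarially.
\item A bound on the gap between the \texttt{SCvx} iterates and the global optimum for quadratic costs and circular zones, and a guarantee for a multirotor among sparse obstacles over any horizon.
\end{itemize}

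\section{Successive Convexification from a Colliding Guess}

\subsection{Problem Formulation}

Let $y$ collect the states and controls of a discrete optimal control problem. Let $Y$ be the set of all $y$ that satisfy the dynamics, the boundary conditions, and the state and control bounds. We consider
\begin{equation}\label{eq:problem}
J^*=\inf\{J(y)\mid y\in Y,\ p_j(y)\notin Z_j,\ j=1,\dots,M\}.
\end{equation}
Here $p_j(y)\in\RR^2$ is a planar output, such as the horizontal position at one time or the relative position of two vehicles, and $Z_j$ is its keep-out zone. Zones may overlap, and they need not be convex unless we say so. We identify $\RR^2$ with $\CC$ and write $|E|$ for the area of a planar set $E$.

We are given a guess $\bar y\in Y$, which may violate any of the $M$ constraints, and a family of corrections to it.

\begin{hypo}[\textbf{Planar corrections}]\label{hyp:planar}
There is a map $w\mapsto y(w)$ on $\CC^n$ with $y(0)=\bar y$ and
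\begin{equation*}
p_j(y(w))=p_j(\bar y)+a_j(w),\quad a_j(w)=\sum_{k=1}^n a_{jk}w_k,
\end{equation*}
where each $a_j$ is a nonzero complex-linear functional.
\end{hypo}

This holds when the two axes obey the same linear dynamics, with $w_k$ the change in the planar control at step $k$. It also holds when the planar position can be prescribed freely, as for a fully actuated vehicle. In that case one adds $\sum_k w_k\beta_k(t)$ to the position, for fixed scalar functions $\beta_k$, and $y(w)$ need not be linear in $w$.

The size of a correction is limited by $B$ \textit{budgets}
\begin{equation*}
q_b(w)=\sum_{k\in I_b}c_{bk}|w_k|^2,\qquad c_{bk}>0.
\end{equation*}
The index sets $I_b$ cover $\{1,\dots,n\}$ and may overlap. Let
\begin{equation*}
K=\{w\in\CC^n\mid q_b(w)\le1,\ b=1,\dots,B\}.
\end{equation*}

\begin{hypo}[\textbf{Margin}]\label{hyp:budget}
$y(w)\in Y$ for every $w\in K$.
\end{hypo}

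A single budget is an energy bound. One budget for each $k$ gives pointwise bounds, and the two kinds can be combined.

Fix weights $\lambda_b>0$, and put $\Lambda=\sum_b\lambda_b$ and
\begin{equation*}
Q(w)=\sum_b\lambda_bq_b(w)=\sum_kQ_k|w_k|^2,\quad
G_j=\sum_k\frac{|a_{jk}|^2}{Q_k}.
\end{equation*}
We write $j\sim b$ if $a_{jk}\ne0$ for some $k\in I_b$. Let $O_j=Z_j-p_j(\bar y)$, so that zone $j$ is violated exactly when $a_j(w)\in O_j$.

The reachable set $R_j=a_j(K)$ is a closed disc centered at zero. Denote its radius by $D_j$, and let $\kappa\ge1$ satisfy $D_j\le\kappa\sqrt{G_j}$ for all $j$. Since $Q\le\Lambda$ on $K$, the Cauchy--Schwarz inequality allows $\kappa=\max(1,\sqrt\Lambda)$. For a measurable zone, define its \textit{load}
\begin{equation}\label{eq:load}
\theta_j=\frac{|O_j\cap R_j|}{\pi G_j}.
\end{equation}
For one budget of weight one we have $G_j=D_j^2$ and $\kappa=1$. The load is then the fraction of $R_j$ that the zone blocks.

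\subsubsection{Remark.}
Loads are not collision probabilities. Let $K$ be the unit ball of $\CC^M$, $a_j(w)=w_j$ and $O_j=\{|z|^2<1/(2M)\}$. The loads sum to $1/2$. For $w$ uniform in $K$, the vector $(|w_j|^2)_j$ is uniform in a simplex, so $w$ is feasible with probability $2^{-M}$.

\subsection{Kick, Project and Rotate}

The procedure has one parameter $\eta>0$. Put $\rho_j=\eta\sqrt{G_j}$. Throughout, $\omega$ denotes a fresh random point, uniform on the unit circle.

The $Q$-smallest correction that moves output $j$ by one unit is the vector $v_j$ with entries $\overline{a_{jk}}/(Q_kG_j)$. It satisfies $a_j(v_j)=1$ and $Q(v_j)=1/G_j$. A \textit{kick} at zone $j$ is the update
\begin{equation}\label{eq:kick}
w\leftarrow w+\rho_j\,\omega\,v_j .
\end{equation}

A kick may exceed some budgets. If $s=\sqrt{q_b(w)}>1$, the \textit{project-and-rotate} step for budget $b$ is
\begin{equation}\label{eq:rotate}
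w_k\leftarrow\frac{\zeta}{s}\,w_k\quad(k\in I_b),\qquad
\zeta=\frac{\omega+1/s}{1+\omega/s}.
\end{equation}
We have $|\zeta|=1$. Its angle has a wrapped Cauchy distribution, which concentrates near zero when the excess is small.

\begin{lem}[\textbf{Invariance of $K$}]\label{lem:invariance}
Go once through the budgets, and apply \eqref{eq:rotate} to each one that is exceeded when its turn comes. The result lies in $K$.
\end{lem}

\begin{pf}
The step for $b$ makes $q_b=1$. No step increases any $|w_k|$, so a budget that holds continues to hold. \qed
\end{pf}

\subsection{The Algorithm}

Algorithm~\ref{alg:main} repeats these steps until no zone is violated. We call this part the \textit{repair loop}. By Lemma~\ref{lem:invariance} and Hypothesis~\ref{hyp:budget}, its output is feasible for \eqref{eq:problem}.

The last line of the algorithm applies when $J$ is continuous and convex, $Y$ is compact and convex, the $p_j$ are affine, and the zones are open, convex and smooth. For feasible $z$, project-and-linearize then produces a convex set $F_z$ of feasible points with $z\in F_z$. This is the invariance lemma of \cite{mao2017}. Hence all iterates are feasible and $J(z^{(i+1)})\le J(z^{(i)})$.

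\begin{algorithm}
\caption{\texttt{SCvx} from a colliding guess}
\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{input} Corrections $y(\cdot)$, budgets, weights, $\eta>0$.
\State $w\leftarrow0$.
\While{$p_j(y(w))\in Z_j$ for some $j$}
\State \textbf{step 1} Select such a $j$, by any rule.
\State \textbf{step 2} Apply the kick \eqref{eq:kick}.
\State \textbf{step 3} For $b=1,\dots,B$, apply \eqref{eq:rotate} if $q_b(w)>1$.
\EndWhile
\State $z^{(0)}\leftarrow y(w)$.
\State Iterate $z^{(i+1)}\in\operatorname{argmin}\{J(y)\mid y\in F_{z^{(i)}}\}$.
\end{algorithmic}
\end{algorithm}

We measure the effort of the repair loop by the number $N$ of kicks, in exact arithmetic. Each kick costs at most $M$ membership tests and $O(n(M+B))$ arithmetic operations.

\section{Convergence Analysis}

Only the part of a zone in which the algorithm can select it matters. A \textit{trigger set} for zone $j$ is a set $E_j\subseteq R_j$ that contains $a_j(w)$ whenever $j$ is selected in step~1. The choice $E_j=O_j\cap R_j$ is always valid, and Section~\ref{sec:multirotor} uses a much smaller one. Let
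\begin{equation*}
\Omega_j=\{x\in\CC\mid\operatorname{dist}(x,E_j)<\rho_j\},\qquad
m_j=\frac{|\Omega_j|}{\pi G_j}.
\end{equation*}
If $E_j$ is empty, the zone is never selected and we discard it.

\begin{hypo}[\textbf{Area condition}]\label{hyp:area}
There is a $\Theta\in[0,1)$ such that
\begin{equation*}
\sum_{j\sim b}m_j\le\Theta\lambda_b,\qquad b=1,\dots,B.
\end{equation*}
\end{hypo}

Every zone satisfies $j\sim b$ for some $b$, so this implies
\begin{equation}\label{eq:mass}
\sum_jm_j\le\Theta\Lambda.
\end{equation}

To each zone we attach the continuous function
\begin{equation*}
U_j(z)=\frac1{\pi G_j}\int_{\Omega_j}\log|z-x|^2\,dx-C_j,
\end{equation*}
where $dx$ is area measure and $C_j$ is chosen so that $\max_{R_j}U_j=0$. Progress is measured by
\begin{equation*}
\Phi(w)=\sum_jU_j(a_j(w))-\Theta\,Q(w).
\end{equation*}
Note that $\Phi\le0$ on $K$. We will use Jensen's formula for a linear polynomial:
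\begin{equation}\label{eq:jensen}
\EE\log|A+\omega A'|^2=\log\max(|A|^2,|A'|^2)
\end{equation}
for $A,A'\in\CC$. The function $x\mapsto\log|z-x|$ is integrable on $\Omega_j$, uniformly for bounded $z$, so expectations over $\omega$ can be taken under the integral.

\begin{lem}[\textbf{Range of $U_j$}]\label{lem:range}
Let $\ell=2\log(1+4\kappa/\eta)$. Then $-\ell m_j\le U_j\le0$ on $R_j$.
\end{lem}

\begin{pf}
Write $|\Omega_j|=\pi r^2$. Since $\Omega_j$ contains a disc of radius $\rho_j$, we have $r\ge\rho_j$. Let $z,z'\in R_j$. Among sets of area $\pi r^2$, the integral of $1/|z'-x|$ is largest for the disc centered at $z'$. Hence the mean of $1/|z'-x|$ over $\Omega_j$ is at most $2/r$. Now $|z-x|\le|z'-x|+2D_j$, so concavity of the logarithm gives
\begin{align*}
U_j(z)-U_j(z')
&\le\frac{2m_j}{|\Omega_j|}\int_{\Omega_j}\log\Big(1+\frac{2D_j}{|z'-x|}\Big)dx\\
&\le2m_j\log(1+4D_j/\rho_j)\le\ell m_j .
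\end{align*}
Take $z$ with $U_j(z)=0$. \qed
\end{pf}

A kick can push other outputs into their zones. The next lemma shows that it nevertheless makes progress on average, however strongly the outputs are coupled.

\begin{lem}[\textbf{Gain from a kick}]\label{lem:kick}
If $a_j(w)\in E_j$ and $w'$ is the result of \eqref{eq:kick}, then
\begin{equation*}
\EE\,\Phi(w')\ge\Phi(w)+(1-\Theta)\eta^2 .
\end{equation*}
\end{lem}

\begin{pf}
By complex linearity, $a_i(w')=a_i(w)+\omega\rho_ja_i(v_j)$ for every $i$. So \eqref{eq:jensen} gives, for every $x$,
\begin{equation*}
\EE\log|a_i(w')-x|^2\ge\log|a_i(w)-x|^2 .
\end{equation*}
Thus no term $U_i$ decreases in expectation.

For $i=j$, put $z=a_j(w)$. By \eqref{eq:jensen}, the two sides above differ by $\log(\rho_j^2/|z-x|^2)$ when $|z-x|<\rho_j$. This disc lies in $\Omega_j$, because $z\in E_j$. The expected increase of $U_j$ is therefore
\begin{equation*}
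\frac1{\pi G_j}\int_0^{\rho_j}2\pi t\log\frac{\rho_j^2}{t^2}\,dt=\frac{\rho_j^2}{G_j}=\eta^2 .
\end{equation*}
Finally, $\EE\,\omega=0$ gives $\EE\,Q(w')=Q(w)+\rho_j^2Q(v_j)=Q(w)+\eta^2$. \qed
\end{pf}

Scaling back can also create collisions. The rotation in \eqref{eq:rotate} is chosen so that the decrease in $Q$ pays for them.

\begin{lem}[\textbf{No loss from a projection}]\label{lem:rotate}
Suppose that Hypothesis~\ref{hyp:area} holds. If $q_b(w)=s^2>1$ and $w'$ is the result of \eqref{eq:rotate}, then $\EE\,\Phi(w')\ge\Phi(w)$.
\end{lem}

\begin{pf}
Outputs with $j\not\sim b$ do not change. Let $j\sim b$ and $x\in\CC$. Write $a_j(w)-x=\alpha+\gamma$, where $\gamma=\sum_{k\in I_b}a_{jk}w_k$. Then
\begin{equation*}
a_j(w')-x=\alpha+\frac{\zeta\gamma}{s}
=\frac{(\alpha+\gamma/s^2)+\omega(\alpha+\gamma)/s}{1+\omega/s}.
\end{equation*}
Apply \eqref{eq:jensen} to the numerator and the denominator. The denominator contributes zero, since $s>1$. Hence
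\begin{equation*}
\EE\log|a_j(w')-x|^2\ge\log|a_j(w)-x|^2-\log s^2 .
\end{equation*}
Integrating over $\Omega_j$ and summing over $j$, we find that $\sum_jU_j$ decreases in expectation by at most
\begin{equation*}
\sum_{j\sim b}m_j\log s^2\le\Theta\lambda_b(s^2-1).
\end{equation*}
On the other hand, $q_b$ drops from $s^2$ to $1$ and no other budget increases. So $-\Theta Q$ increases by at least $\Theta\lambda_b(s^2-1)$. \qed
\end{pf}

We state the main result together with an online version, which models zones that are detected and dropped during planning. In the online version the list of zones is initially empty and the process runs in rounds. In each round an adversary, who sees the whole past, inserts and deletes finitely many zones. Then steps 1--3 are performed once if a listed zone is violated. The budgets, the weights and $\eta$ stay fixed.

\begin{thm}[\textbf{Global convergence}]\label{thm:main}
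Under Hypotheses~\ref{hyp:planar}--\ref{hyp:area}, the repair loop stops almost surely at a feasible point of \eqref{eq:problem}, and
\begin{equation}\label{eq:main}
\EE N\le\frac{2\Theta\Lambda}{(1-\Theta)\eta^2}\log\Big(1+\frac{4\kappa}{\eta}\Big).
\end{equation}
In the online version, suppose that the list satisfies these hypotheses in every round, with the same $\Theta$ and $\kappa$. Then \eqref{eq:main} holds with $\Theta\Lambda$ replaced by the expected sum of $m_j$ over all insertions.
\end{thm}

\begin{pf}
We prove the online statement. The first statement follows by inserting all zones in round one and using \eqref{eq:mass}.

Let $\Phi_i$ be the value of $\Phi$ after round $i$, summed over the zones then listed. We have $\Phi_0=0$. By Lemma~\ref{lem:invariance}, $w\in K$ between rounds. So Lemma~\ref{lem:range} and \eqref{eq:mass} give
\begin{equation*}
-(\ell+1)\Theta\Lambda\le\Phi_i\le0 .
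\end{equation*}
Let $\mu_i$ be the sum of $m_j$ over the insertions of round $i$. Let $\chi_i$ be $1$ if the round contains a kick and $0$ otherwise.

By Lemma~\ref{lem:range}, deleting a zone does not decrease $\Phi$, and inserting zone $j$ decreases it by at most $\ell m_j$. Condition on the past, on the edits of round $i$, and on the selected zone. Apply Lemma~\ref{lem:kick} to the kick, and then Lemma~\ref{lem:rotate} to each projection in turn. Taking expectations yields
\begin{equation*}
\EE\,\Phi_i\ge\EE\,\Phi_{i-1}-\ell\,\EE\mu_i+(1-\Theta)\eta^2\,\EE\chi_i .
\end{equation*}
Sum over $i\le T$ and use $\Phi_T\le0=\Phi_0$:
\begin{equation*}
(1-\Theta)\eta^2\,\EE\sum_{i\le T}\chi_i\le\ell\,\EE\sum_{i\le T}\mu_i .
\end{equation*}
Monotone convergence as $T\to\infty$ gives the bound. \qed
\end{pf}

For convex zones, the area condition can be stated directly in terms of the loads \eqref{eq:load}.

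\begin{thm}[\textbf{Convex zones}]\label{thm:convex}
Assume Hypotheses~\ref{hyp:planar} and~\ref{hyp:budget}, take all $\lambda_b=1$, and let $0<\epsilon<1$. Suppose that for each $b$ at most $d$ zones satisfy $j\sim b$.

(a) If the zones are convex and $\sum_{j\sim b}\theta_j\le1-\epsilon$ for every $b$, then $\eta=\epsilon/(6\kappa d)$ gives
\begin{equation*}
\EE N\le144\,B\kappa^2d^2\epsilon^{-3}\log(1+24\kappa^2d/\epsilon).
\end{equation*}

(b) If the zones are discs of radii $r_j$ and $\sum_{j\sim b}r_j^2/G_j\le1-\epsilon$ for every $b$, then $\eta=\epsilon/(4\sqrt d)$ gives
\begin{equation*}
\EE N\le128\,Bd\,\epsilon^{-3}\log(1+16\kappa\sqrt d/\epsilon).
\end{equation*}
For a single budget, these hold with $B=\kappa=1$ and $d=M$.
\end{thm}

\begin{pf}
Take $E_j=O_j\cap R_j$.

(a) The set $E_j$ is convex and lies in $R_j$, so its perimeter is at most $2\pi D_j$. Steiner's formula gives $|\Omega_j|\le|E_j|+2\pi D_j\rho_j+\pi\rho_j^2$. Hence
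\begin{equation*}
m_j\le\theta_j+2\kappa\eta+\eta^2\le\theta_j+\epsilon/(2d).
\end{equation*}
Apply Theorem~\ref{thm:main} with $\Theta=1-\epsilon/2$ and $\Lambda=B$.

(b) Here $\sqrt{m_j}\le r_j/\sqrt{G_j}+\eta$. By the triangle inequality,
\begin{equation*}
\Big(\sum_{j\sim b}m_j\Big)^{1/2}\le\sqrt{1-\epsilon}+\eta\sqrt d\le1-\epsilon/4 .
\end{equation*}
Apply Theorem~\ref{thm:main} with $\Theta=1-\epsilon/4$. \qed
\end{pf}

Letting $\eta$ tend to zero gives a local plank theorem. Its case $B=1$ is due to \cite{gkp2022}.

\begin{cor}[\textbf{Existence}]\label{cor:exist}
Assume Hypotheses~\ref{hyp:planar} and~\ref{hyp:budget}. If the zones are open and $\sum_{j\sim b}\theta_j<\lambda_b$ for every $b$, then $y(w)$ is feasible for some $w\in K$.
\end{cor}

\begin{pf}
Otherwise the open sets $a_j^{-1}(O_j)$ cover the compact set $K$. Then for some $\delta>0$, $K$ is also covered by the preimages of the compact sets
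\begin{equation*}
O_j'=\{z\in R_j\mid\operatorname{dist}(z,\CC\setminus O_j)\ge\delta\}.
\end{equation*}
Run the repair loop with $O_j'$ in place of $O_j$ and with $E_j=O_j'$. As $\eta\to0$ we have $|\Omega_j|\to|O_j'|\le|O_j\cap R_j|$. So Hypothesis~\ref{hyp:area} holds for small $\eta$, and the loop stops by Theorem~\ref{thm:main}. This contradicts the covering. \qed
\end{pf}

If the guess is the optimum of the problem without zones, the budget also bounds the distance to global optimality.

\begin{cor}[\textbf{Optimality gap}]\label{cor:gap}
In the convex setting of Section~2.3, let the zones be open discs of radii $r_j$, and let $\bar y$ minimize $J$ over $Y$. Assume Hypothesis~\ref{hyp:planar}, and put
\begin{equation*}
S=\sum_jr_j^2/\|a_j\|_2^2 .
\end{equation*}
Suppose that $y(w)\in Y$ and $J(y(w))\le J(\bar y)+\|w\|_2^2$ whenever $\|w\|_2^2\le S/(1-\epsilon)$. Use this ball as the only budget, and take $\eta=\epsilon/(4\sqrt M)$. Then, after at most $128M\epsilon^{-3}\log(1+16\sqrt M/\epsilon)$ expected kicks, all iterates of Algorithm~\ref{alg:main} are feasible and
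\begin{equation*}
J(z^{(i)})\le J^*+S/(1-\epsilon).
\end{equation*}
\end{cor}

\begin{pf}
We have $G_j=\|a_j\|_2^2S/(1-\epsilon)$, so $\sum_jr_j^2/G_j=1-\epsilon$ and Theorem~\ref{thm:convex}(b) applies. Moreover, $J(z^{(i)})\le J(z^{(0)})\le J(\bar y)+S/(1-\epsilon)$ and $J(\bar y)\le J^*$. \qed
\end{pf}

The term $r_j^2/\|a_j\|_2^2$ is the energy needed to clear zone $j$ alone when the guess passes through its center. So the sum of these separate energies, enlarged by $1/(1-\epsilon)$, suffices to clear all zones at once.

\subsubsection{Remark.}
Zones in $\RR^3$ can be treated by slicing. Suppose that $w_k\in\RR^3$, the $a_{jk}$ are real, and there is one budget of weight one. Define $\Omega_j\subseteq\RR^3$ as before, and restrict all $w_k$ to a uniformly random plane $\Pi$ through the origin. In polar coordinates, $\EE|\Omega_j\cap\Pi|=\frac12\int_{\Omega_j}dx/|x|$. So the planar problem has $\EE\sum_jm_j\le\bar\Theta$, where
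\begin{equation*}
\bar\Theta=\sum_j\frac1{2\pi G_j}\int_{\Omega_j}\frac{dx}{|x|}.
\end{equation*}
If $\bar\Theta<1$, then by Markov's inequality Hypothesis~\ref{hyp:area} holds with $\Theta=(1+\bar\Theta)/2$ with probability at least $(1-\bar\Theta)/(1+\bar\Theta)$.

We finish by showing that the constant one cannot be raised. Without a bound on the load, NP-hardness is known from \cite{sidiropoulos2006}. The point of part (b) is that hardness begins immediately above the threshold.

\begin{thm}[\textbf{Sharpness}]\label{thm:sharp}
Consider one budget of weight one and zones that are open discs.

(a) For any $t_1,\dots,t_M\in(0,1]$ with $\sum_jt_j>1$, there is an instance with loads $\theta_j=t_j$ in which every $w\in K$ collides.

(b) For every fixed $\epsilon>0$, it is NP-hard to decide whether some $w\in K$ avoids all zones, among instances with $\sum_jr_j^2/G_j\le1+\epsilon$.
\end{thm}

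\begin{pf}
(a) Take the unit ball of $\CC^M$, $a_j(w)=w_j$ and $O_j=\{|z|^2<t_j\}$. Avoiding all zones forces $\|w\|_2^2>1$.

(b) We reduce from 3-colorability. Take a graph with vertices $1,\dots,\nu$, where $\nu\ge3$, and with $e$ edges. Put $\gamma=1/\nu$ and $H=\nu+1+\lceil3e/(2\epsilon)\rceil$. On $\CC^{\nu+1}$ use the budget $\sum_{k=0}^{\nu}|w_k|^2\le H$ and the constraints
\begin{align*}
&|w_0|^2\ge H-\nu-\gamma,\\
&|w_k|^2\ge1\quad\text{for each vertex }k,\\
&|w_k-w_l|^2\ge3\quad\text{for each edge }kl.
\end{align*}
Here $G_j=H$ for the first two kinds and $G_j=2H$ for the third. So $\sum_jr_j^2/G_j\le1+3e/(2H)\le1+\epsilon$.

Given a proper 3-coloring, assign the cube roots of unity to the colors and take $|w_0|^2=H-\nu$. All constraints hold.

Conversely, let $w$ satisfy all constraints. Then $1\le|w_k|^2\le1+\gamma$ for every vertex. The angle $\varphi\in[0,\pi]$ between the two ends of an edge therefore satisfies
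\begin{equation*}
-\cos\varphi\ge\frac{1-2\gamma}{2(1+\gamma)}\ge\frac12-\frac{3\gamma}2\ge0 .
\end{equation*}
Since $\sin\ge\sqrt3/2$ on $[\pi/2,2\pi/3]$, this gives $\varphi\ge2\pi/3-\sqrt3/\nu$. Modulo $2\pi/3$, the $\nu$ arguments leave a gap of length at least $2\pi/(3\nu)$. Cut the circle into three equal arcs at the midpoints of the three copies of this gap. Two arguments in the same arc differ by at most $2\pi/3-2\pi/(3\nu)$, which is less than $2\pi/3-\sqrt3/\nu$. So the arcs define a proper 3-coloring. \qed
\end{pf}

These instances are control problems of the form \eqref{eq:problem}: the first control sets the state to $w$, the state is then held, and the zones act on linear outputs of it.

\section{Application to a Multirotor}\label{sec:multirotor}

We now take the vehicle model of \cite{mao2017}. It is a double integrator under gravity, with zero-order hold of step $\Delta t$, fixed boundary states, speed at most $V$, and control in a convex set $\mathcal U$ that expresses the thrust and tilt limits. The obstacles are vertical cylinders over finitely many bounded convex sets.

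Charging the full area of an obstacle at every time step would give a load that diverges as the time grid is refined. A single budget would also be charged for every obstacle along the route. We remove the first effect by selecting the \textit{earliest} collision, and the second by using one budget for each time window.

Choose a length $D$, a spacing $h$ between collision checks, and a time $\tau$ that is a multiple of both $h$ and $\Delta t$. Let the final time be $t_f=(n+2)\tau$. Let $\beta$ be the quadratic B-spline with knots $0,1,2,3$. We add
\begin{equation*}
c(t)=D\sum_{k=0}^{n-1}w_k\,\beta(t/\tau-k)
\end{equation*}
to the horizontal position $\bar p(t)$ of the guess. The budgets are $|w_k|^2\le1$, each of weight one.

Enlarge each obstacle to its open $Vh$-neighborhood, and check the position against the enlarged obstacles at the times $ih$. Let $L(t)$ be the total perimeter of the enlarged obstacles that meet the closed disc of radius $D$ about $\bar p(t)$.

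\begin{thm}[\textbf{Sparse obstacle fields}]\label{thm:rotor}
Let the guess satisfy the dynamics and the boundary conditions. Suppose that its speed is at most $V-2D/\tau$, and that its controls stay in $\mathcal U$ under horizontal changes of size at most $4D/\tau^2$. Suppose also that $L(t)=0$ for $t\le2\tau$ and for $t\ge t_f-2\tau$, and that
\begin{equation}\label{eq:rotor}
\Theta:=\frac{V}{D^2}\,\max_k\sum_{i:\ k\tau<ih<(k+3)\tau}L(ih)\,h<1 .
\end{equation}
Run the repair loop with $\eta=Vh/(4D)$, always selecting the earliest colliding check. Then it almost surely returns a trajectory that satisfies all constraints and avoids the obstacles at every $t\in[0,t_f]$, and
\begin{equation*}
\EE N\le\frac{32\,n\,\Theta}{1-\Theta}\Big(\frac{D}{Vh}\Big)^2\log\Big(1+\frac{23D}{Vh}\Big).
\end{equation*}
\end{thm}

\begin{pf}
The correction and its derivative vanish at $0$ and $t_f$. Its second derivative is constant between multiples of $\tau$, so it is compatible with the zero-order hold. The derivative formula for B-splines gives, for $w\in K$,
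\begin{equation*}
|c|\le D,\qquad|\dot c|\le2D/\tau,\qquad|\ddot c|\le4D/\tau^2 .
\end{equation*}
Checks outside $(2\tau,t_f-2\tau)$ therefore never collide, and we omit them. Hypotheses~\ref{hyp:planar} and~\ref{hyp:budget} hold for the others. The speed is at most $V$ at all times, so a trajectory that passes all checks avoids the original obstacles at all times.

At a remaining check time, the three spline values are $(1-s)^2/2$, $1/2+s(1-s)$ and $s^2/2$ for some $s\in[0,1]$. Their squares sum to $\frac12+\frac32s^2(1-s)^2$. Thus $D^2/2\le G_i\le D^2$. It follows that $\rho_i\le Vh/4$ and that we may take $\kappa=\sqrt2$.

If check $i$ is selected, then check $i-1$ was passed. So the vehicle is inside an enlarged obstacle counted in $L(ih)$, at depth at most $Vh$. Let $E_i$ be the set of reachable displacements with this property.

Consider one enlarged obstacle, of perimeter $P\ge2\pi Vh$. Its contribution to $\Omega_i$ lies in an inner layer of depth $Vh+\rho_i$ and an outer layer of width $\rho_i$. Inner parallel sets of a convex set have smaller perimeter, so the inner layer has area at most $P(Vh+\rho_i)$. By Steiner's formula, the outer layer has area $P\rho_i+\pi\rho_i^2$. The total is at most
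\begin{equation*}
\big(1+\tfrac14+\tfrac14+\tfrac1{32}\big)PVh\le\tfrac\pi2PVh .
\end{equation*}
Hence $m_i\le VL(ih)h/D^2$. Check $i$ depends on $w_k$ only if $k\tau<ih<(k+3)\tau$, so \eqref{eq:rotor} implies Hypothesis~\ref{hyp:area}. Apply Theorem~\ref{thm:main} with $\Lambda=n$, noting that $16\sqrt2<23$. \qed
\end{pf}

The sum in \eqref{eq:rotor} is a Riemann sum over a window of length $3\tau$. Neither the condition nor the step bound involves $\Delta t$, and the horizon enters the bound only through the factor $n$. The constant in \eqref{eq:rotor} is not sharp. The condition is meant for obstacles that are small compared with $D$, and we do not claim that it holds for the two large cylinders in the example of \cite{mao2017}.

\section{Conclusion}

For planar keep-out zones and corrections that act alike on both axes, the feasible starting point required by project-and-linearize can be computed from a colliding guess under an area condition. The procedure needs only collision checks. With one energy budget and convex zones, it runs in expected time polynomial in the problem size and $1/\epsilon$ when the blocked fractions sum to at most $1-\epsilon$, while the problem is NP-hard at $1+\epsilon$. The local form of the condition accommodates hard limits and long horizons.

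The condition is sufficient but not necessary, and we have not tested the procedure numerically. The main case left open is that of arbitrary real-linear planar outputs. A kick then moves the other outputs along ellipses rather than circles, and the proof of Lemma~\ref{lem:kick} fails. We do not know whether an area condition with a dimension-free constant suffices in that setting.

\end{document}
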